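\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf Global stabilization of linear systems with bounds on all derivatives of the control: an exact test for dynamic feedback and three thresholds for static feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stabilizable linear system with no exponentially unstable mode and at least one imaginary eigenvalue. We ask when it can be globally stabilized with $|u^{(j)}|\le R_j$ for every $j\ge0$. Let $\omega$ be the largest modulus of an imaginary eigenvalue and let $W(\xi)=\inf_jR_j\xi^{-j}$. For arbitrary positive bounds, we prove that a continuous finite-dimensional controller, with closed-loop solutions defined on all of $\R$, exists if and only if $\int_0^\infty W(\xi)(\xi-\omega)^{-2}d\xi=\infty$. A smooth static feedback exists under the same condition if $\omega=0$, and under the stronger condition $c_j:=(j+1)R_j\omega^{-j}\to\infty$ if $\omega>0$. Between the two conditions the answer depends on the system. For $\omega>0$ and mildly regular bounds, the exact static criterion is $c_j\to\infty$ for one harmonic oscillator, $\sum c_j^2/j=\infty$ for several identical fully actuated oscillators, and $\sum c_j/j=\infty$ for any system that contains a decoupled integrator with its own input.
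\end{abstract}

\section{Introduction}

An actuator is limited in range and also in speed. For a bound on the amplitude alone the situation is understood: a stabilizable linear system can be globally stabilized exactly when none of its eigenvalues has positive real part \cite{SSY}. Nested saturations \cite{Teel} and scheduled linear gains \cite{Meg} are the classical designs. Bounds on the rate are treated, among other places, in \cite{FP,SSS}.

Laporte, Chaillet and Chitour prescribed bounds on the control and on finitely many of its derivatives. They met these bounds by static feedback for chains of integrators \cite{LCC1}, for single-input skew-symmetric systems \cite{LCC2}, and finally for all systems stabilizable by bounded inputs \cite{LCC3}. The last result is, to our knowledge, the strongest in the literature. Both \cite{LCC1} and \cite{LCC3} ask what happens when \emph{every} derivative has a prescribed bound $R_j$. With finitely many bounds the values $R_j$ are irrelevant, because the feedback can be rescaled. With infinitely many they are decisive. Moreover, if $R_j$ grows at most geometrically, admissible controls are entire functions of time, so that a design cannot switch from one regime to another.

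In this paper we show that the answer is governed by resonance at the highest natural frequency $\omega$ of the system. For dynamic feedback we give a necessary and sufficient condition, with no restriction on the Jordan structure, the number of inputs or the sequence $(R_j)$. For static feedback and $\omega>0$, the threshold lies at $R_j\approx\omega^j/j$ for every system. On this finer scale static feedback can be strictly weaker than dynamic feedback. For regular sequences, we find the exact static criterion for three classes of systems and obtain three different answers. In particular $\ddot y+y=u$ has no continuous static stabilizer with $|u^{(j)}|\le1/(j+1)$, whereas a controller with a single state meets these bounds. That an added integrator can remove an obstruction is known for nonlinear systems \cite{CP}. Here the system is linear and the constraints are convex.

Our method is to construct the trajectories first, as columns of matrix-valued functions of time, and to arrange that they fill the state space without crossing. Reading a time variable from nested ellipsoids is the idea of Korobov's controllability function \cite{Kor,CKS}, and it also underlies \cite{Meg}. The hierarchy of scales in Lemma~\ref{lem:sin} is in the spirit of \cite{Teel}. The product used for identical oscillators is a variant of the Rudin--Shapiro recursion \cite{Rud}. The obstructions rest on classical results of Kolmogorov, of Lehto and Virtanen, and of Littlewood and Paley.

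Section~\ref{sec:stat} contains the definitions and the three theorems, and Section~\ref{sec:proof} their proofs. Examples follow in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:conc}.

\vspace{3mm}
\textbf{Notations.} We write $D=d/dt$ and $\jb t=(1+t^2)^{1/2}$. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. Symmetric matrices are ordered as quadratic forms. The Schwartz space is $\mathcal S$. The \emph{spectrum} of a function is the support of its Fourier transform. If it lies in $[-\xi,\xi]$, then $\|f^{(j)}\|_\infty\le\xi^j\|f\|_\infty$ by Bernstein's inequality. We fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\section{Statement of the main results}\label{sec:stat}

We consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
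\end{equation}
under the following assumption.
\begin{itemize}
\item[(H)] The pair $(A,B)$ is stabilizable. The matrix $A$ has no eigenvalue with positive real part and at least one with zero real part.
\end{itemize}
If $A$ is Hurwitz one takes $u=0$, and in the other cases excluded by (H) no bounded control stabilizes globally. We let $\omega$ be the largest $\zeta\ge0$ such that $i\zeta$ is an eigenvalue of $A$. Throughout, $R=(R_j)_{j\ge0}$ is a sequence of positive numbers.

\begin{defi}
An \emph{$R$-bounded stabilizer of order $k$} for \eqref{sys} is a pair of continuous maps $\nu:\R^{n+k}\to\R^m$, $\mu:\R^{n+k}\to\R^k$ such that the closed loop
\[
\dot x=Ax+B\nu(x,p),\qquad \dot p=\mu(x,p)
\]
has the following properties. The origin is globally asymptotically stable. Every maximal solution is defined on $\R$. Along every solution, $u=\nu(x,p)$ is a $C^\infty$ function of time with $|u^{(j)}(t)|\le R_j$ for all $j$ and $t$. The stabilizer is \emph{static} if $k=0$.
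\end{defi}

For $k=0$ this is the notion of \cite{LCC1} with infinitely many bounds. Indeed, a bounded static feedback cannot produce blow-up, and bounds for $t\ge0$ extend to all $t$ because every state is an initial state.

The largest amplitude of a sinusoid of frequency $\xi>0$ that obeys the bounds is
\[
W(\xi):=\inf_{j\ge0}R_j\,\xi^{-j}.
\]
This function is bounded and nonincreasing.

\begin{theo}\label{th:dyn}
Assume (H). System \eqref{sys} has an $R$-bounded stabilizer of some order if and only if
\begin{equation}\label{test}
\int_0^\infty\frac{W(\xi)}{(\xi-\omega)^2}\,d\xi=\infty .
\end{equation}
In that case it has one of order at most $2n+1$.
\end{theo}

For $\omega=0$, condition \eqref{test} says that $\inf_{j\ge1}R_j^{1/j}>0$. For $\omega>0$ we set
\[
c_j:=(j+1)R_j\,\omega^{-j}.
\]

\begin{theo}\label{th:stat}
Assume (H). If $\omega>0$ and $c_j\to\infty$, or if $\omega=0$ and \eqref{test} holds, then \eqref{sys} has a static $R$-bounded stabilizer of class $C^\infty$.
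\end{theo}

The third result describes what can happen between these two conditions.

\begin{defi}
Let $\omega>0$. The sequence $R$ is \emph{regular} if $(c_j)$ is eventually monotone and $c_{2j}/c_j$ has a limit in $[0,\infty]$.
\end{defi}

\begin{theo}\label{th:three}
Assume (H), let $\omega>0$ and let $R$ be regular.
\begin{itemize}
\item[(i)] If $n=2$, then \eqref{sys} has a static $R$-bounded stabilizer if and only if $c_j\to\infty$.
\item[(ii)] If $n\ge4$, $A^2=-\omega^2I$ and $B$ has rank $n$, then \eqref{sys} has one if and only if $\sum_{j\ge1}c_j^2/j=\infty$.
\item[(iii)] For every pair $(A,B)$, the system $\dot x=Ax+Bu$, $\dot p=v$, with $p\in\R$ and input $(u,v)$, has one if and only if $\sum_{j\ge1}c_j/j=\infty$.
\end{itemize}
\end{theo}

\begin{remark}\label{rem:one}
If $\omega>0$ and $\sum c_j/j<\infty$, some states cannot be steered to the origin even in open loop (see Section~\ref{sec:p1}). Hence, by (iii), order one always suffices in Theorem~\ref{th:dyn} when $R$ is regular. By (i), order zero does not always suffice.
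\end{remark}

\begin{remark}
Theorem~\ref{th:stat} applies to $R_j=\omega^j$ when $\omega>0$. All closed-loop controls then have their spectrum in $[-\omega,\omega]$. The highest mode is thus damped although it sits at the very edge of the available band.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

All the constructions use the following reductions. Put $\|u\|_R:=\sup_j\|u^{(j)}\|_\infty/R_j$. It is enough to obtain $\|u\|_R\le C$ uniformly over the solutions, since one may then pass to $\nu(Cx,p)/C$ and $\mu(Cx,p)$. The Hurwitz part of $A$ can be split off and ignored by the controller, because it is then an input-to-state stable system in cascade. Inputs in $\ker B$ can be set to zero. When constructing stabilizers we therefore assume that $(A,B)$ is controllable, that $B$ is injective, and that $A$ is in real Jordan form with imaginary eigenvalues.

We put $\beta:=\omega$ if $\omega>0$. If $\omega=0$ and \eqref{test} holds, we fix $\beta>0$ with $W(\beta)>0$. We also fix $\phi\in\mathcal S$ with $\phi\ge0$, $\int\phi=1$ and spectrum in $[-\beta/2,\beta/2]$. For $0<\alpha\le1$, the function $e_\alpha:=\phi*\jb\cdot^{-\alpha}$ satisfies
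\begin{equation}\label{env}
e_\alpha\asymp\jb t^{-\alpha},\qquad |e_\alpha^{(j)}|\le C_j\,\alpha\,e_\alpha\jb t^{-j}\ \ (j\ge1),\qquad t\dot e_\alpha+\alpha e_\alpha=o(t^{-\alpha})\ \ (t\to+\infty).
\end{equation}
The constants in the first two estimates do not depend on $\alpha$.

A \emph{trajectory} is a smooth solution $(X,U)$ of $\dot X=AX+BU$ on $\R$, with vector or matrix values. It is \emph{square} if $X$ is a real $n\times n$ matrix.

\subsection{Technical lemmas}

The first lemma turns any curve into a trajectory without enlarging its spectrum.

\begin{lem}\label{lem:P}
There are real polynomial matrices $L(\lambda)=\sum L_k\lambda^k$ and $N(\lambda)=\sum N_k\lambda^k$ such that, for every smooth $Y$,
\[
\mathcal PY:=\big(Y+L(D)F,\ N(D)F\big),\qquad F:=(D-A)Y,
\]
is a trajectory. If $(X,U)$ is a trajectory, then $\mathcal PX=(X,U)$.
\end{lem}

\begin{proof}
Choose a right inverse of the Kalman matrix that maps $Bu$ to $(u,0,\dots,0)$. Its blocks satisfy $\sum A^kBN_k=I$, $N_0B=I$, and $N_kB=0$ for $k\ge1$. Let $L(\lambda)=\sum_{k\ge1}(\lambda^{k-1}+\lambda^{k-2}A+\dots+A^{k-1})BN_k$. Then $(\lambda-A)L=BN-I$, $LB=0$ and $NB=I$, which gives both claims.
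\end{proof}

The next lemma provides nearly resonant sinusoids $Ve^{St}$ whose ellipsoids grow with a parameter $\rho$.

\begin{lem}\label{lem:sin}
There exist a splitting of $\R^n$ into coordinate lines and planes, called \emph{modes}, a diagonal matrix $M$ with integer entries in $[0,n^2]$, and real $n\times n$ matrices $V(\rho)$, $S(\rho)$ with the following properties for large $\rho$. We write $\Phi:=VS-AV$.
\begin{itemize}
\item[(a)] $\rho^{-M}V-I$ and $\Phi$ are polynomials in $1/\rho$ without constant term.
\item[(b)] On a plane, identified with $\C$, the matrix $S$ is multiplication by $i\xi$, and $|\Phi|\le\delta\rho^{-l^2}$. Here $\xi=|\zeta-\delta|$ and $\delta=\rho^{-2l-1}$, where $i\zeta$ is an eigenvalue of $A$ with $\zeta\ge0$ and $l\in\{0,\dots,n-1\}$. On a line, $S$ and $\Phi$ vanish, and we set $\xi=\zeta=\delta=0$.
\item[(c)] $Z:=V+\sum L_k\Phi S^k$ has a bounded inverse, and $e^{-2C_1/\rho}ZZ^T$ is nondecreasing in $\rho$ for some $C_1>0$.
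\end{itemize}
\end{lem}

\begin{proof}
We treat each Jordan block separately, with indices $k,l\in\{0,\dots,s-1\}$ and $z_{-1}=0$.

On a block $\C^s$ with $(Az)_k=i\zeta z_k+z_{k-1}$ and $\zeta>0$, the modes are the complex coordinates. Take
\[
V_{kl}=i^{k-l}\rho^{k^2+k-(k-l)^2},\qquad S_{ll}=i(\zeta-\rho^{-2l-1}),\qquad M_{kk}=k^2+k .
\]
Since $V_{kl}=i\rho^{2l+1}V_{k-1,l}$ for $k\ge1$, only row $0$ of $\Phi$ is nonzero, and $|\Phi_{0l}|=\rho^{-2l-1-l^2}$.

On a block $\R^s$ with $(Az)_k=z_{k-1}$, take $M_{kk}=k^2$. For even $l\le s-2$, identify the coordinates $l,l+1$ with $w=z_l+iz_{l+1}$ and set
\[
Sw=i\rho^{-2l-1}w,\qquad Vw=\Re(vw),\qquad v_k=(-i)^{k-l}\rho^{k^2-(k-l)(k-l-1)} .
\]
Since $v_k=-i\rho^{2l+1}v_{k-1}$, again only row $0$ of $\Phi$ is nonzero, with norm $\rho^{-2l-1-l^2-l}$ on this plane. If $s$ is odd, the last coordinate axis lies in $\ker A$. On it we set $S=0$ and $V=\rho^{(s-1)^2}$. These formulas give (a) and (b).

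By (a), $ZZ^T=\rho^M\Gamma\rho^M$, where $\Gamma-I$ is a polynomial in $1/\rho$ without constant term. As $M\ge0$,
\[
\partial_\rho(ZZ^T)=\rho^M\big(\rho^{-1}(M\Gamma+\Gamma M)+\partial_\rho\Gamma\big)\rho^M\ge-C\rho^{-2}\rho^{2M}\ge-2C_1\rho^{-2}ZZ^T .
\]
This proves (c).
\end{proof}

We always take $\rho\ge\rho_0$, with $\rho_0$ so large that the lemma applies and $0\le\xi<\beta$ on every mode. On the modes with $\zeta<\beta$, the frequency $\xi$ stays away from $\beta$.

A \emph{gauge} is a smooth monotone function $c:(0,\infty)\to(0,\infty)$, constant on $(0,1]$, such that $c(j+1)\le C(j+1)R_j\beta^{-j}$ for all $j$ and, for every $\eta>0$,
\begin{equation}\label{potter}
c(s)\le C_\eta\,c(s')\max(s/s',s'/s)^\eta\qquad(s,s'>0).
\end{equation}
For a gauge $c$ we put
\[
\|f\|_c:=\sup_j\frac{(j+1)\|f^{(j)}\|_\infty}{\beta^j\,c(j+1)} .
\]
Differentiation is bounded for this norm, so that $\|N(D)f\|_R\le C\|f\|_c$.

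\begin{lem}\label{lem:gauge}
\begin{itemize}
\item[(a)] If $(j+1)R_j\beta^{-j}\to\infty$, there is a gauge that increases to infinity and has bounded derivatives of every positive order.
\item[(b)] If $R$ is regular, $c_j\not\to\infty$ and $\sum c_j/j=\infty$, there is a nonincreasing gauge with $c(j+1)\asymp c_j$.
\item[(c)] Let $c$ be a gauge. For $0<\delta<1$, let $f_\delta$ have spectrum in $[-(1-\delta)\beta,(1-\delta)\beta]$ and satisfy $\|f_\delta\|_\infty\le\delta\,c(1/\delta)$. Then $\|f_\delta\|_c\le C$ and $\|\sum_{q\ge1}f_{2^{-q}}\|_c\le C$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $c(s)=1+\sum_{k\ge1}\vartheta(s/s_k)$, where $s_1\ge1$, $s_{k+1}\ge2s_k$, and $(j+1)R_j\beta^{-j}\ge k$ whenever $j+1\ge s_k$. Then $c(2s)\le c(s)+2$, which implies \eqref{potter}.

(b) If $c_j$ has a positive limit, take $c=1$. Otherwise $c_j$ eventually decreases to $0$. The limit of $c_{2j}/c_j$ is then $1$, for a smaller limit would make the series converge. A smooth monotone interpolation of the tail of $(c_j)$ satisfies \eqref{potter}.

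(c) Put $y=(j+1)\delta$. Bernstein's inequality and \eqref{potter} give
\[
\|f_\delta^{(j)}\|_\infty\le\beta^je^{-j\delta}\delta\,c(1/\delta)\le C\beta^j\,\frac{c(j+1)}{j+1}\,\max(y^{1/2},y^{3/2})e^{-y}.
\]
The function of $y$ on the right is bounded, and its sum over dyadic $\delta$ is bounded uniformly in $j$.
\end{proof}

The last lemma says that a slowly modulated sinusoid is band-limited up to a very small error. Fix a smooth nonincreasing function $\rho(\tau)$, equal to $\rho_0$ for $\tau\ge0$ and to $\log|\tau|$ near $-\infty$. Let $\Sigma^r$ be the space of smooth functions with $|f^{(k)}(\tau)|\le C_{k,\eta}\jb\tau^{r-k+\eta}$ for all $k\ge0$ and $\eta>0$. A function of $\rho(\tau)$ lies in $\Sigma^0$ if it grows at most polynomially in $\rho$, together with all its $\rho$-derivatives.

A \emph{system of chirps} is a countable family, depending on $\eps\in(0,1]$, of functions
\[
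y_\iota(t)=v_\iota(\eps t)\exp\Big(i\int_0^t\xi_\iota(\eps s)\,ds\Big)
\]
with \emph{levels} $q_\iota\in\N$. We require the following, with constants independent of $\iota$ and $\eps$.
\begin{itemize}
\item The amplitudes $v_\iota:\R\to\C^n$ and the frequencies $\xi_\iota:\R\to\R$ are bounded in $\Sigma^0$.
\item The supports of the $v_\iota$ are locally finite, and each $\tau$ lies in at most $C\rho(\tau)^C$ of them.
\item On the support of $v_\iota$, one has $2^{q_\iota}\le C\rho^C$ and $2^{q_\iota}(1-\xi_\iota/\beta)\in[3/5,3/2]$.
\end{itemize}
Fix $\psi\in C_c^\infty((1/2,7/4))$ equal to $1$ near $[3/5,3/2]$, and define $\psi_q$ by $\widehat{\psi_q}(\zeta)=\psi(2^q(1-\zeta/\beta))$. All $\psi_q$ have the same $L^1$ norm, and the spectrum of $\psi_q$ lies in $\{|\zeta|\le(1-2^{-q-2})\beta\}$.

\begin{lem}\label{lem:chirp}
For a system of chirps, $\sum_\iota(y_\iota-\psi_{q_\iota}*y_\iota)$ converges in $\mathcal S$, and each of its seminorms is $O(\eps^2)$.
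\end{lem}

\begin{proof}
We drop the index $\iota$ and first let $v$ have compact support. With $\varphi(\tau)=\int_0^\tau\xi$,
\[
\hat y(\zeta)=\eps^{-1}\int v(\tau)\,e^{i(\varphi(\tau)-\zeta\tau)/\eps}\,d\tau .
\]
If $\zeta\in\operatorname{supp}(1-\widehat{\psi_q})$ and $\tau\in\operatorname{supp}v$, then $|\xi(\tau)-\zeta|\ge C^{-1}2^{-q}\jb\zeta\ge C^{-1}\rho^{-C}\jb\zeta$. We integrate by parts $k$ times. Each step replaces the amplitude $f$ by $i\eps\,\partial_\tau(f/(\xi-\zeta))$, and so gains a factor $\eps\jb\zeta^{-1}\jb\tau^{-1}$, up to an arbitrarily small power of $\jb\tau$. Each $\zeta$-derivative costs at most $C\jb\tau/\eps$. Thus, for $k\ge l+4$,
\[
\big|\partial_\zeta^l\big((1-\widehat{\psi_q})\hat y\big)\big|\le C_{k,l}\,\eps^{k-l-1}\jb\zeta^{-k}\int_{\operatorname{supp}v}\jb\tau^{l-k+1}d\tau .
\]
The estimate extends to general $v$ by truncating with $1-\vartheta(|\tau|/T)$, which is bounded in $\Sigma^0$ as $T\to\infty$. Each $\tau$ lies in at most $C\jb\tau$ supports, so the estimates can be summed over $\iota$.
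\end{proof}

\subsection{Intermediate results}

We give two ways of passing from trajectories to feedback. The first uses one square trajectory whose ellipsoids shrink with time.

\begin{propo}\label{prop:frame}
Let $c$ be a gauge, and let $(X_\eps,U_\eps)$ be square trajectories, defined for small $\eps>0$. Write $\tau=\eps t$ and assume the following, with $C$ independent of $\eps$.
\begin{itemize}
\item[(a)] $|X_\eps|+|U_\eps|\le C\jb\tau$ and $D(X_\eps X_\eps^T)\le-C^{-1}\eps\jb\tau^{-2}I$. Moreover $(X_\eps,U_\eps)\to0$ as $t\to+\infty$, and $X_\eps^{-1}\to0$ as $t\to-\infty$.
\item[(b)] Each column of $X_\eps$ is the real part of the sum of a system of chirps. The sum $Y_q$ of its chirps of level $q$ satisfies $\|(D-A)Y_q\|_\infty\le C2^{-q}c(2^q)$.
\end{itemize}
Then \eqref{sys} has a static $R$-bounded stabilizer that is smooth outside the origin.
\end{propo}

\begin{proof}
In each column of $X_\eps$, replace $Y_q$ by $\psi_q*Y_q$. Call the resulting matrix $Y$, and let $(X,U)=\mathcal PY$. By (b) and Lemma~\ref{lem:gauge}(c), $\|U\|_R<\infty$. By Lemmas~\ref{lem:P} and~\ref{lem:chirp},
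\begin{equation}\label{close}
(X,U)-(X_\eps,U_\eps)=\mathcal P(Y-X_\eps)=O(\eps^2)\quad\text{in }\mathcal S .
\end{equation}
This changes $D(X_\eps X_\eps^T)$ by $O(\eps^2\jb t^{-2})$. We can therefore fix $\eps$ so that $G=XX^T$ satisfies $\dot G<0$.

For $x\ne0$, the function $t\mapsto x^TG(t)^{-1}x$ has positive derivative and increases from $0$ to $\infty$. It takes the value $1$ at a unique time $t(x)$, which depends smoothly on $x$. Define
\begin{equation}\label{fb}
\nu(x)=U(t(x))\,X(t(x))^{-1}x,\qquad\nu(0)=0 .
\end{equation}
As $x\to0$ we have $t(x)\to+\infty$, so $\nu$ is continuous. For a unit vector $\theta$, the curve $x(t)=X(t)\theta$ satisfies $t(x(t))=t$ and $\nu(x(t))=U(t)\theta$. These curves solve the closed loop, cover $\R^n\setminus\{0\}$ and never vanish. Hence their translates are all the nonzero solutions. They tend to $0$, and the invariant ellipsoids $\{x^TG(t)^{-1}x\le1\}$ form a basis of neighbourhoods of $0$.
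\end{proof}

The second way uses a family of trajectories that decay in both time directions, with ellipsoids nested with respect to the parameter. One extra state serves as a clock. The difficulty is that the clock must itself return to zero.

\begin{propo}\label{prop:clock}
Let $(X_s,U_s)_{s\ge0}$ be a smooth family of square trajectories of an arbitrary pair $(A,B)$, with $X_s(t)$ invertible. Let $G=X_sX_s^T$ and $\alpha>0$. Assume that
\begin{itemize}
\item[(a)] $\partial_sG\ge0$, and $X_s(t)^{-1}\to0$ as $s\to\infty$ for every $t$;
\item[(b)] locally uniformly in $s$, one has $|X_s|+|U_s|=O(\jb t^{-\alpha})$, $X_s^{-1}=O(\jb t^{\alpha})$ and $\partial_sG=O(\jb t^{-2\alpha})$ on $\R$, and $t\,\partial_tG+2\alpha G=o(t^{-2\alpha})$ as $t\to+\infty$.
\end{itemize}
Then $\dot x=Ax+Bu$, $\dot p=v$, with $p\in\R$, is globally asymptotically stabilized by a continuous static feedback, and all maximal solutions are defined on $\R$. Along each of them, $u$ is a translate of $U_s\theta$ for some $s$ and some $|\theta|\le1$, while $|v|\le2$ and $v$ has spectrum in $[-\beta/2,\beta/2]$.
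\end{propo}

\begin{proof}
\emph{Step 1: a slow parameter.} By (b), there is a smooth increasing function $\Gamma(s)\ge1$ such that $\partial_sG\le\Gamma G$, $\partial_tG\le\Gamma G$, $|X_s|+|U_s|\le\Gamma\jb t^{-\alpha}$, and $\partial_tG\le-\alpha G/t$ for $t\ge\Gamma$. Let $s(\sigma)$ solve
\[
(1+\sigma)\big(\Gamma(s)+\Gamma'(s)\big)\frac{ds}{d\sigma}=1,\qquad s(0)=0 .
\]
Then $s(\sigma)\to\infty$, and $\Gamma(s(\sigma))\le C_0(1+\sigma)$ with $C_0=\Gamma(0)$. From now on we work with $(X,U)=\frac{\sigma}{1+\sigma}(X_{s(\sigma)},U_{s(\sigma)})$, $\sigma>0$, and $G=XX^T$. We have
\begin{equation}\label{slow}
\frac{2}{1+\sigma}\,G\le\sigma\partial_\sigma G\le3G,\qquad |X|+|U|\le C_0\,\sigma\jb t^{-\alpha}.
\end{equation}
For $x\ne0$ and $t\in\R$, the equation $x^TG^{-1}x=1$ thus has a unique solution $\sigma(t,x)$, which is smooth. Implicit differentiation gives
\begin{equation}\label{sig}
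\partial_t\log\sigma\ge-C_0(1+\sigma)^2,\qquad\text{and}\qquad\partial_t\log\sigma\ge\frac{\alpha}{3t}\quad\text{if }t\ge C_0(1+\sigma).
\end{equation}

\emph{Step 2: the clock.} Let $g$ be the convolution of $\phi$ with $r\mapsto\max(1,r)^{-2}$. It is nonincreasing, with $0<g\le1$ and $|g'(r)|\le Cg(r)/\jb r$, and $1-g$ decreases rapidly at $-\infty$. Let $Q(r)=\int_r^\infty g$. For a large number $t_0$, put
\[
K=t_0^2,\qquad T=\sigma^K,\qquad r=t-t_0,\qquad P=Q(r-2T)-2Q(r-T).
\]
Write $g_1=g(r-T)$ and $g_2=g(r-2T)\ge g_1$. Then $\partial_rP=2g_1-g_2$ and $\partial_TP=2(g_2-g_1)\ge0$. Letting $T\to\infty$ shows that $P\le r+C$.

Fix $x\ne0$ and substitute $\sigma=\sigma(t,x)$. We claim that $t\mapsto P$ is a diffeomorphism of $\R$. Its derivative is
\[
\Delta=g_1-(g_2-g_1)(1-2\partial_tT).
\]
Suppose first that $t<C_0(1+\sigma)$. For large $t_0$ we have $\sigma^K+t_0\ge2C_0(1+\sigma)$ for all $\sigma$, so $T-r\ge(T+t_0)/2$. Hence $g_2-g_1\le1-g_1\le C(T+t_0)^{-6}$. By \eqref{sig}, $\partial_tT\ge-C_0(T+t_0)^5$. Thus $\Delta>0$ if $t_0$ is large.

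Suppose next that $t\ge C_0(1+\sigma)$, so that $\partial_tT\ge\alpha KT/(3t)>0$. If $\partial_tT\ge1/2$, then $\Delta\ge g_1>0$. Otherwise $T\le3t/(2\alpha t_0^2)\le C\jb r/t_0$. The bound on $g'/g$ then gives $g_2<2g_1$ for large $t_0$, and again $\Delta>0$. We fix such a $t_0$, independent of $x$, with $K\alpha>1$.

As $t\to-\infty$, $P\le r+C$ tends to $-\infty$. As $t\to+\infty$, \eqref{slow} gives $\sigma\ge|x|t^\alpha/C_0$, so $T/t\to\infty$ and $P=r+O(1)$. The claim follows.

\emph{Step 3: the feedback.} A state $(x,p)$ with $x\ne0$ determines $(t,\sigma)$ smoothly through $P=p$. We set $u=UX^{-1}x$ and $v=2g_1-g_2$. The solutions in $\{x\neq0\}$ are the translates of $t\mapsto(X(t)\theta,P)$, with $\sigma$ fixed and $|\theta|=1$. On the axis $x=0$ we set $u=0$ and $v=-\operatorname{sign}(p)\,g(Q^{-1}(|p|))$, with $v(0,0)=0$. The nonzero solutions there are the translates of $\pm Q$. All these solutions tend to the origin, and their controls are as stated. Each of the three sets $\{x\ne0\}$, $\{x=0,\,p\ne0\}$ and $\{0\}$ is filled by solutions that never leave it, and the feedback is smooth on each. Hence there are no other solutions.

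To prove continuity, let $(x,p)\to(0,p_*)$ along a sequence with $x\ne0$. Since $P\le r+C$, the time $t$ is bounded below. After passing to a subsequence there are two cases.
\begin{itemize}
\item If $t$ converges, then $\sigma\to0$. So $u\to0$, $p_*=-Q(\lim r)<0$ and $v\to g(\lim r)$.
\item If $t\to+\infty$, then $r-T\to+\infty$. Indeed, $T\ge r-C$ would give $P\ge Q(2C-r)-2Q(C)\to\infty$. So $\sigma\le t^{1/K}$ eventually, and $u\to0$ by \eqref{slow}. Moreover $g_1\to0$ and $Q(r-2T)\to p_*\ge0$.
\end{itemize}
In both cases $(u,v)$ tends to its value at $(0,p_*)$.

If $p_*=0$, only the second case occurs, and $r-2T\to+\infty$. The forward solution from $(x,p)$ is then bounded by $C_0t^{1/K-\alpha}+2Q(r-2T)$, which tends to $0$. On the axis $|p|$ decreases. This proves stability.
\end{proof}

\subsection{Proof of Theorem \ref{th:dyn}}\label{sec:p1}

\emph{An open-loop obstruction.} Let $\omega>0$ and let $\ell$ be a left eigenvector with $\ell A=i\omega\ell$. Suppose that a control with $\sum_j\omega^{-j}\sup_{t\ge0}|u^{(j)}|\le C$ steers $x(0)$ asymptotically to $0$. The function
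\[
z=-\sum_{j\ge0}(i\omega)^{-j-1}\ell Bu^{(j)}
\]
is bounded by a constant $C'$ independent of $u$. It solves $\dot z=i\omega z+\ell Bu$, as does $\ell x$. Hence $|\ell x-z|$ is constant, and $|\ell x(0)|\le2C'$. So not every state can be steered to $0$ by such controls. This also proves the first assertion of Remark~\ref{rem:one}.

\emph{Necessity.} Suppose that the integral in \eqref{test} converges, so that $W=0$ on $(\omega,\infty)$. Let $u$ be a closed-loop control of an $R$-bounded stabilizer. Kolmogorov's inequality on $\R$ \cite{Kol} gives
\[
\|u^{(j)}\|_\infty\le2\,\|u^{(a)}\|_\infty^{\frac{b-j}{b-a}}\,\|u^{(b)}\|_\infty^{\frac{j-a}{b-a}}\qquad(a<j<b).
\]
Thus $\log(\|u^{(j)}\|_\infty/2)$ lies below the convex envelope of $k\mapsto\log R_k$. At $j\ge1$ this envelope is the supremum of the affine minorants $k\mapsto\log(W(\xi)\xi^k)$. Therefore $\|u^{(j)}\|_\infty\le2\sup_\xi W(\xi)\xi^j$.

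If $\omega=0$, it follows that $u$ is constant. Then $Bu=B\nu(0,0)=0$, which is impossible for all solutions because $A$ is not Hurwitz. If $\omega>0$, the monotonicity of $W$ gives $W(\xi)\xi^j\le\int_0^\omega W(s)\,js^{j-1}ds$. Hence
\[
\sum_{j\ge1}\omega^{-j}\|u^{(j)}\|_\infty\le2\omega\int_0^\omega\frac{W(s)}{(\omega-s)^2}\,ds<\infty,
\]
which contradicts the open-loop obstruction.

\emph{Sufficiency, Step 1: pulses of small cost.} Assume \eqref{test}. Then $W>0$ on $(0,\beta)$. Let $\Omega$ be the set of $\xi\in(-\beta,\beta)$ such that $i\xi$ is not an eigenvalue. A \emph{pulse} is a complex trajectory with $\hat u\in C_c^\infty(\Omega)$ and $\hat x=(i\xi-A)^{-1}B\hat u$. Pulses belong to $\mathcal S$ and satisfy $\|u\|_R<\infty$. By controllability, no nonzero row vector annihilates $(i\xi-A)^{-1}B$ on an interval. So every point of $\C^n$ is the value at $0$ of a pulse, and
\[
\pi(x_0):=\inf\{\|u\|_R:\ (x,u)\text{ is a pulse},\ x(0)=x_0\}
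\]
is a seminorm on $\C^n$. We claim that $\pi=0$.

A pulse satisfies $|x(t)-e^{At}x(0)|\le C_t\|u\|_R$, and translates of pulses are pulses. Hence $\ker\pi$ is invariant under $A$. If $\pi\ne0$, some left eigenvector $\ell$ vanishes on $\ker\pi$, and so $|\ell x_0|\le C\pi(x_0)$. By conjugation we may assume that its eigenvalue is $i\zeta$ with $\zeta\ge0$. Take $b$ with $\ell Bb=1$, and $u=b\int e^{i\xi t}f(\xi)\,d\xi$ with $0\le f\in C_c^\infty(\Omega)$. We obtain
\begin{equation}\label{mom}
\Big|\int\frac{f(\xi)}{\zeta-\xi}\,d\xi\Big|\le C\sup_j\frac1{R_j}\int|\xi|^jf(\xi)\,d\xi .
\end{equation}
If $\zeta<\beta$, this fails when $f$ has mass one and concentrates just to the right of $\zeta$.

Let now $\zeta=\beta=\omega$. Put $\xi_k=\omega\exp(-2^{-k})$ and $W_k=W(\xi_k)$. Then $\sum2^kW_k=\infty$ by \eqref{test}. Place at $\xi_k$ the mass $m_k=W_{k+1}-W_{k+2}$ for $0\le k<K$, and the mass $m_K=W_{K+1}$ at $\xi_K$. Given $j$, let $k_0\ge0$ be the least integer with $2^{k_0}\ge j$. Since $W_{k+1}\xi_{k+1}^j\le R_j$,
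\[
\sum_km_k\xi_k^j\le R_j\sum_{k<k_0}\exp(-j2^{-k-1})+W_{k_0+1}\,\omega^j\le CR_j .
\]
On the other hand, summation by parts gives
\[
\omega\sum_k\frac{m_k}{\omega-\xi_k}\ge\sum_k2^km_k\ge\frac12\sum_{k\le K}2^kW_{k+1},
\]
which tends to infinity with $K$. Spreading each mass over a short interval of $\Omega$ to its left, we contradict \eqref{mom}. Thus $\pi=0$.

Taking real parts, we find for every $\lambda>0$ a square trajectory $(Y,U)$ in $\mathcal S$ with $Y(0)=\lambda I$ and $\|U\|_R\le1$. On a given compact interval $Y=\lambda e^{At}+O(1)$, so $YY^T$ can be made as large as we wish there.

\emph{Step 2: a nested family.} Fix $\rho=\rho_0$ and let $(\bar X,\bar U)=\mathcal P\big(e_1(t/H)Ve^{St}\big)$, with $e_1$ as in \eqref{env} and $H$ large. Then
\[
\bar X=\Big(e_1(t/H)\,Z+\sum_{j\ge1}H^{-j}e_1^{(j)}(t/H)\,Z_j\Big)e^{St}
\]
with finitely many constant matrices $Z_j$. By \eqref{env}, this trajectory satisfies the estimates of Proposition~\ref{prop:clock}(b) with $\alpha=1$. The spectrum of $\bar U$ is a compact subset of $(-\beta,\beta)$, so $\|\bar U\|_R<\infty$. Put $\bar G=\bar X\bar X^T$.

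Let $Y_0=0$. We choose square trajectories $(Y_k,U_k)$ in $\mathcal S$ with $\|U_k\|_R\le1$ such that $G_k=Y_kY_k^T$ satisfies
\[
G_{k+1}\ge G_k-2^{-k}\bar G\ \text{ on }\R,\qquad G_{k+1}\ge kI\ \text{ on }[-k,k].
\]
Step 1 allows this, because $G_k\le2^{-k}\bar G$ outside a compact interval. For $s\in[k,k+1]$, put
\[
\varphi=\tfrac\pi2\vartheta(s-k+1),\qquad\gamma=(3-2^{1-k}+2^{-k}\sin^2\varphi)^{1/2}.
\]
Let $\mathcal Y_s$ be the $n\times2n$ matrix with blocks $\cos\varphi\,Y_k$ and $\sin\varphi\,Y_{k+1}$, the block of even index coming first. The $n\times3n$ matrix $[\gamma\bar X,\mathcal Y_s]$ is smooth in $s$. It is the state of a trajectory whose control has norm $\|\cdot\|_R$ bounded uniformly in $s$. Its product with its transpose is
\[
\gamma^2\bar G+\cos^2\varphi\,G_k+\sin^2\varphi\,G_{k+1}.
\]
This matrix is nondecreasing in $s$, and for each $t$ its least eigenvalue tends to infinity.

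We complete $[\gamma\bar X,\mathcal Y_s]$ to a square matrix by adding the $2n$ rows
\[
(1+s)\jb t^{-1}(I+\Xi^T\Xi)^{-1/2}\,[-\Xi^T,\ I],\qquad\Xi=(\gamma\bar X)^{-1}\mathcal Y_s .
\]
They are orthogonal to each other and to the first $n$ rows, and they have length $(1+s)\jb t^{-1}$. We regard them as the states of $2n$ added integrators with unconstrained inputs. Since $\mathcal Y_s$ and $\Xi$ are bounded in $\mathcal S$ locally in $s$, the resulting family satisfies the assumptions of Proposition~\ref{prop:clock}. That proposition adds one more state and yields a stabilizer of order $2n+1$. \qed

\subsection{Proof of Theorem \ref{th:stat}}\label{sec:p2}

In both cases of the theorem, $(j+1)R_j\beta^{-j}\to\infty$. Let $c$ be the gauge of Lemma~\ref{lem:gauge}(a), and put $g(\rho)=c(\rho)e^{-C_1/\rho}$. Fix a smooth function $a(\tau)$ with $a'<0$, equal to $2-|\tau|^{-1/2}$ for $\tau\le-2$ and to $\tau^{-1/2}$ for $\tau\ge1$. Then $a'/a\in\Sigma^{-1}$ and
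\begin{equation}\label{a}
-a'/a\ge C^{-1}\jb\tau^{-3/2},\qquad-aa'\ge C^{-1}\jb\tau^{-2}.
\end{equation}
With $\tau=\eps t$ and $\rho=\rho(\tau)$, define
\[
\mathcal O(t)=\exp\int_0^tS(\rho(\eps s))\,ds,\qquad(X_\eps,U_\eps)=\mathcal P(a\,g\,V\mathcal O).
\]
The matrices $S(\rho)$ are skew-symmetric and commute. So $\mathcal O$ is orthogonal, and $D(f(\tau)\mathcal O)=(fS+\eps f')\mathcal O$. It follows that
\[
X_\eps=a\,(gZ+\eps r_1)\,\mathcal O,\qquad U_\eps=a\Big(g\sum N_k\Phi S^k+\eps r_2\Big)\mathcal O,
\]
with $r_1$ and $r_2$ bounded in $\Sigma^{-1}$. By Lemma~\ref{lem:sin}(c), the matrix $g^2ZZ^T$ is nonincreasing in $\tau$ and at least $C^{-1}I$, and its inverse tends to $0$ as $\tau\to-\infty$. Thus
\[
\partial_\tau(X_\eps X_\eps^T)\le\big(C^{-1}aa'+C\eps\,a^2\jb\tau^{-7/4}\big)I .
\]
By \eqref{a}, assumption (a) of Proposition~\ref{prop:frame} holds for small $\eps$.

A column of $X_\eps$ belongs to one mode, with data $\xi,\zeta,\delta$. It is the real part of $y=v(\tau)\exp(i\int_0^t\xi)$, where $v$ is bounded in $\Sigma^0$. The formula for $U_\eps$ shows that
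\[
|(D-A)y|\le C\big(c(\rho)\,\delta+\jb\tau^{-1/2}\big).
\]
Fix $\chi\in C_c^\infty((3/5,3/2))$ with $\sum_{q\ge0}\chi(2^qs)=1$ on $(0,1]$, and put $Y_q=\chi(2^q(1-\xi/\beta))\,y$. Since $1-\xi/\beta\ge C^{-1}\rho^{-2n}$, the $Y_q$ form a system of chirps, and they obey the same estimate as $y$. On the support of $Y_q$ we have $\jb\tau^{-1/2}\le C2^{-q}$. If $\zeta<\beta$, then $q$ and $c(\rho)\delta$ are bounded. If $\zeta=\beta$, then $\delta\asymp2^{-q}$ and $\rho\le1/\delta$, so $c(\rho)\delta\le C2^{-q}c(2^q)$. This proves assumption (b).

It remains to see that the feedback \eqref{fb} is smooth at $0$. For $\tau\ge1$, the matrices $\sqrt t\,X_\eps\mathcal O^T$ and $\sqrt t\,U_\eps\mathcal O^T$ are polynomials in $\varsigma=1/t$, and the first has an invertible constant term. By \eqref{close}, $UX^{-1}$ and $tG$ therefore extend to smooth functions $K(\varsigma)$ and $\Gamma(\varsigma)$ near $\varsigma=0$, with $\Gamma(0)>0$. The equation for $t(x)$ reads $\varsigma=x^T\Gamma(\varsigma)^{-1}x$. By the implicit function theorem, $\varsigma$ is a smooth function of $x$ near $0$, and so is $\nu(x)=K(\varsigma)x$. \qed

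\subsection{Proof of Theorem \ref{th:three}}

If $c_j\to\infty$, all three conditions hold and Theorem~\ref{th:stat} provides the stabilizers. We may therefore assume that $(c_j)$ is bounded. Necessity in (iii) is the open-loop obstruction of Section~\ref{sec:p1}. For sufficiency in (ii) and (iii), we use the nonincreasing gauge $c$ of Lemma~\ref{lem:gauge}(b).

\subsubsection*{Necessity in (i) and (ii)}

In both cases $A^2=-\omega^2I$. We identify $\R^n$ with $\C^d$ and $A$ with $i\omega$. Suppose that a static $R$-bounded stabilizer exists, and let $x$ be a solution with $x(0)\ne0$. A continuous globally asymptotically stable vector field has a smooth, proper, strict Lyapunov function \cite{Kur}. Hence $w=e^{-i\omega t}x$ satisfies
\begin{equation}\label{ends}
w(t)\to0\quad(t\to+\infty),\qquad|w(t)|\to\infty\quad(t\to-\infty).
\end{equation}
The control is entire, and so is $w$. Since $w'=e^{-i\omega t}Bu$, Taylor's formula gives
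\[
|w'(t-iy)|\le m(y):=C\sum_{j\ge0}e^{-\omega y}\frac{(\omega y)^j}{j!}\,\frac{c_j}{j+1}\qquad(t\in\R,\ y>0).
\]

Let $d=1$. As $(c_j)$ is bounded, $m(y)\le C\min(1,1/y)$. We use the theorem of Lehto and Virtanen \cite{LV}: if $w$ is meromorphic in a half-plane, $|\Im z|\,|w'|/(1+|w|^2)$ is bounded, and $w$ has a finite or infinite limit along a curve that ends at a boundary point, then it has the same nontangential limit at that point. Because $w'$ is bounded, the limits \eqref{ends} persist along the two halves of the curve $t-i/\jb t$. So $w$ has both $0$ and $\infty$ as its nontangential limit at the boundary point $\infty$. This contradiction proves (i).

Let $d$ be arbitrary and suppose that $\sum c_j^2/j<\infty$. Jensen's inequality for the Poisson weights gives $\int_0^\infty y\,m(y)^2dy\le C\sum c_j^2/(j+1)<\infty$. In the unit disc, the Littlewood--Paley identity \cite[Ch.~VI]{Gar} reads
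\[
\|f-f(0)\|_{H^2}^2=\frac2\pi\iint|f'(z)|^2\log\frac1{|z|}\,dA(z).
\]
We transfer it to the lower half-plane, with base point $-iT$. The Green function has integral $2\pi\min(y,T)$ over the line $\Im z=-y$. Hence, for all $T>0$,
\[
\int_\R|w(t)-w(-iT)|^2\,\frac{T\,dt}{\pi(t^2+T^2)}\le4\int_0^\infty y\,m(y)^2dy .
\]
Restricting the integral to $[T,2T]$ shows that $w(-iT)$ stays bounded as $T\to\infty$. Restricting it to $[-2T,-T]$ then contradicts \eqref{ends}.

\subsubsection*{Sufficiency in (ii)}

Here $d\ge2$ and $B$ is invertible. We superpose oscillations that are orthogonal at every instant, so that their amplitudes add in square.

For $k\ge1$, with coordinates numbered modulo $d$, let $\Pi_k$ be the projection on $(z_k,z_{k+1})$. Let $J_k$ be the antilinear map that sends $(z_k,z_{k+1})$ to $(-\bar z_{k+1},\bar z_k)$ and annihilates the other coordinates. We group the indices into blocks $bd<k\le bd+d$, $b\ge0$. For $\rho\ge\rho_0\ge4^d$, put
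\[
\gamma_0=\sqrt{1-\rho^{-2}},\qquad\gamma_b=c(4^{bd})\,\vartheta(4^{-bd-d}\rho)\ \ (b\ge1),\qquad r_b^2=\rho^{-2}+\sum_{b'\ge b}\gamma_{b'}^2 .
\]
Then $r_0\ge1$ is nondecreasing in $\rho$. It tends to infinity because $\sum c_j^2/j=\infty$. Define angles by
\[
\cos\varphi_b=\sqrt{r_{b+1}/r_b},\qquad\sin\varphi_b=\gamma_b/\sqrt{r_b(r_b+r_{b+1})}.
\]
For $k$ in block $b$, let $\delta_k=4^{-k}\omega$ and
\[
\mathcal C_k=I-(1-\cos\varphi_b)\Pi_k,\qquad T_k=\mathcal C_k+\sin\varphi_b\,e^{-i\delta_kt}J_k .
\]
The real-linear map $T_k$ is orthogonal, and $T_k=I$ unless $4^k\le\rho$. With $\rho=\rho(\eps t)$ and $a$ as in Section~\ref{sec:p2}, define
\[
X_\eps=a\,r_0\,e^{i\Theta}\,T_1T_2\cdots,\qquad\dot\Theta=\omega\Big(1-\frac1{8\rho}\Big),\quad\Theta(0)=0,\qquad U_\eps=B^{-1}(D-A)X_\eps .
\]
Then $X_\eps X_\eps^T=a^2r_0^2I$, and assumption (a) of Proposition~\ref{prop:frame} follows from \eqref{a}.

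Each coordinate occurs in exactly two of the projections of a block. So the product of the $\mathcal C_k$ over block $b$ is $(r_{b+1}/r_b)I$. Expanding according to the first oscillating factor, we get
\[
X_\eps=\frac a\rho\,e^{i\Theta}I+\sum_{k\ge1}a\,r_0\,e^{i\Theta}\,\mathcal C_1\cdots\mathcal C_{k-1}\,\sin\varphi_b\,e^{-i\delta_kt}J_k\,T_{k+1}T_{k+2}\cdots .
\]
The $k$th term vanishes unless $4^k\le\rho$. Its norm is at most $a\,r_b\sin\varphi_b\le Cc(4^k)$. When the remaining factors are expanded, it becomes a sum of chirps with frequencies $\xi=\dot\Theta-\delta_k+\sum_{k'>k}\epsilon_{k'}\delta_{k'}$, where $\epsilon_{k'}\in\{0,\pm1\}$. These satisfy $4^k(1-\xi/\omega)\in[\frac23,\frac43+\frac18]$, so we give them the level $2k$. At most $\log_4\rho$ factors $T_k$ differ from $I$, so at most $\rho$ chirps are present at each time. Their amplitudes are $ar_0$ times products of the $\cos\varphi_b$ and $\sin\varphi_b$. They are bounded in $\Sigma^0$, because $1/\rho\le r_b\le C\rho$.

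We apply $D-A$ to the unexpanded $k$th term. The phases contribute at most $C\delta_k\,c(4^k)$. The amplitudes contribute at most $C\jb\tau^{-1/2}\le C\rho^{-2}\le C4^{-k}c(4^k)$. Finally, we split the first term by the cutoffs $\chi(2^q/(8\rho))$. On each piece $2^q\asymp\rho$, and $D-A$ gives $O(\rho^{-2})$. Thus assumption (b) holds, and Proposition~\ref{prop:frame} applies.

\subsubsection*{Sufficiency in (iii)}

Here $\int_1^\infty c(h)\,dh/h=\infty$. We construct a family of square trajectories for $(A,B)$ itself, indexed by $\rho\ge\rho_0$, to which Proposition~\ref{prop:clock} applies with $s=\rho-\rho_0$. This suffices, since the input $v$ given by that proposition satisfies $\|v\|_R\le C$. A mode is called \emph{critical} if $\zeta=\omega$ and $l=0$. We write $f=O_*(g)$ if $|f|+|\rho\partial_\rho f|\le Cg$.

\emph{Step 1: two envelopes.} Let $n_*=(n+2)^2$ and $E(t)=\rho^{1/2}e_\alpha(t/\rho^{n_*})$. By \eqref{env}, we can fix $\alpha\le1/(20n_*)$ such that $1/4\le\rho\partial_\rho\log E\le C$. Also $E^{(j)}=O_*(\rho^{-jn_*}E)$.

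For $h\ge1$ and $\Im t\le0$, put $k_h(t)=(1+it/h)^{-\alpha}$ and $\kappa_h=\phi*k_h$. The ratio $|h+i(t-s)|/|h+it|$ lies between $(1+|s|)^{-1}$ and $1+|s|$. Hence, for each $j$,
\begin{equation}\label{kap}
\kappa_h^{(j)}=k_h^{(j)}\big(1+O(|h+it|^{-1})\big).
\end{equation}
We shall choose $h_0$ large, and then $\rho_0\ge2h_0$ large. The constants below depend on neither. Define
\[
w(t)=\int_{h_0}^\rho\kappa_h(t)\,c(h)\,\frac{dh}h .
\]
By \eqref{kap}, $|\arg\kappa_h|\le\pi/8$ for $h\ge h_0$. So $|w|\asymp\int_{h_0}^\rho|k_h|\,c(h)\,dh/h$, which tends to infinity with $\rho$ for each $t$. For real $t$,
\[
C^{-1}c(\rho)\,|k_\rho|\le|w|\le C\log\rho\,|k_\rho| .
\]
Put $\mu=\rho\partial_\rho w/w=c(\rho)\kappa_\rho/w$. Using \eqref{potter}, we find for real $t$ that
\begin{equation}\label{ratio}
C^{-1}\rho^{2/5}\le\frac E{|w|}\le C\rho^{3/5},\qquad C^{-1}\rho^{-1/10}\le|\mu|\le C,\qquad|\arg\mu|\le\frac\pi4,
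\end{equation}
\begin{equation}\label{wj}
|w^{(j)}|\le C_jh_0^{-j}|w|,\qquad|\rho\partial_\rho w^{(j)}|\le C_jh_0^{-j}|\mu w| .
\end{equation}
Finally, let $w^{[0]}=w$ and $w^{[k]}(t)=\int_0^\infty e^{-y}w^{[k-1]}(t-i\rho y)\,dy$. Integration by parts gives
\begin{equation}\label{wk}
(1+i\rho D)\,w^{[k]}=w^{[k-1]} .
\end{equation}
By \eqref{kap}, $|w(t-iy)|+y|w'(t-iy)|\le C|w(t)|$ for $y\ge0$. Hence $w^{[k]}=O_*(|w|)$.

\emph{Step 2: the trajectories and their cost.} On the noncritical modes let $Y=E\,Ve^{St}$. A critical mode is column $0$ of a Jordan block at $i\omega$. We let this column of $Y$ have the entries $(i\rho)^kw^{[k]}(t)\,e^{i(\omega-1/\rho)t}$ in its own block, and zeros elsewhere. Put $(X,U)=\mathcal PY$ and $F=(D-A)Y$. We show that $\|F\|_c\le C$ uniformly in $\rho$.

On a noncritical mode, $F=(E\Phi+\dot EV)e^{St}$, and $E\Phi+\dot EV=O_*(E/\rho)$. If $\zeta<\omega$, then $F$ is bounded and its spectrum lies in a fixed compact subset of $(-\omega,\omega)$. If $\zeta=\omega$, then $l\ge1$. So $|F|\le C\delta\rho^{-1/2}\le C\delta\,c(1/\delta)$, and the spectrum lies in $[-\omega+\delta/2,\omega-\delta/2]$. In both cases Lemma~\ref{lem:gauge}(c) applies.

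On a critical mode, \eqref{wk} shows that the only nonzero entry of $F$ is
\[
f=(\dot w-iw/\rho)\,e^{i(\omega-1/\rho)t}.
\]
Now $k_h(t)=\int_0^\infty e^{-i\xi t}d\gamma_h(\xi)$, where $\gamma_h$ is a gamma distribution. Convolution with $\phi$ inserts the factor $\hat\phi(-\xi)$, which has modulus at most $1$ and vanishes for $\xi\ge\omega/2$. With $y=j/\omega$, we get
\begin{align*}
|f^{(j)}|&\le\omega^j\int_{h_0}^\rho\int_0^\infty(\xi+1/\rho)\,e^{-y(\xi+1/\rho)}\,d\gamma_h(\xi)\;c(h)\,\frac{dh}h\\
&\le2\omega^j\int_1^\infty\frac{h^\alpha}{(h+y)^{1+\alpha}}\,c(h)\,\frac{dh}h\ \le\ C\omega^j\,\frac{c(j+1)}{j+1}.
\end{align*}
Here we used $\rho^{-1}e^{-y/\rho}\le(h+y)^{-1}$ for $h\le\rho$, and then \eqref{potter} with $\eta=\alpha/2$. Thus $\|U\|_R\le C$ uniformly in $\rho$.

\emph{Step 3: the ellipsoids are nested.} Let $\mathcal D$ act as multiplication by $w$ on the critical modes and as $E\rho^M$ on the others. By Lemma~\ref{lem:sin}(a), \eqref{ratio} and the bound on $w^{[k]}$,
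\[
\mathcal D^{-1}Ye^{-St}=I+O_*(\rho^{-2/5}).
\]
In $(L(D)F)e^{-St}$, the noncritical columns are $O_*(E/\rho)$. The critical columns have the form $\sum_{j\ge1}H_jw^{(j)}+O_*(|w|/\rho)$, with finitely many constant real-linear maps $H_j$. Hence
\[
X=\mathcal D\big(I+\mathcal E+O_*(\rho^{-2/5})\big)e^{St},
\]
where $\mathcal E$ is the part of $\sum_{j\ge1}w^{-1}H_jw^{(j)}$ that lies in the critical rows and columns. By \eqref{wj}, $|\mathcal E|\le C/h_0$ and $|\rho\partial_\rho\mathcal E|\le C|\mu|/h_0$. So $X$ is invertible, and $X^{-1}\to0$ as $\rho\to\infty$.

Put $\Gamma=(I+\mathcal E)(I+\mathcal E)^T$ and $\Lambda=\mathcal D^{-1}\rho\partial_\rho\mathcal D$. The matrix $G=XX^T$ satisfies
\[
\mathcal D^{-1}(\rho\partial_\rho G)\,\mathcal D^{-T}=\Lambda\Gamma+\Gamma\Lambda^T+\rho\partial_\rho\Gamma+O(\rho^{-2/5}).
\]
The first three terms do not couple critical and noncritical modes. On the noncritical ones their sum is $2\Lambda\ge I/2$. On the critical ones it is $2\Re\mu\,I+O(|\mu|/h_0)$, which is at least $|\mu|I$ for large $h_0$. Since $|\mu|\ge C^{-1}\rho^{-1/10}$, we obtain $\partial_\rho G>0$ for large $\rho_0$. This is assumption (a) of Proposition~\ref{prop:clock}.

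For assumption (b), note that $Xe^{-St}$ and $Ue^{-St}$ are finite real-linear combinations of the $E^{(j)}$, $w^{(j)}$ and $w^{[k]}$, with coefficients that depend only on $\rho$. By \eqref{env} and \eqref{kap}, each of these functions $f$ satisfies $|f|+|\partial_\rho f|=O(\jb t^{-\alpha})$ and $t\dot f+\alpha f=o(t^{-\alpha})$, locally uniformly in $\rho$. Likewise $|X^{-1}|\le C|\mathcal D^{-1}|=O(\jb t^\alpha)$. This completes the proof. \qed

\section{Examples}\label{sec:ex}

For the chain of integrators of \cite{LCC1} we have $\omega=0$. The bounds $R_j=\delta^{j+1}$ are met by a smooth static feedback, however small $\delta>0$ is. The bounds $R_j=1/j!$ admit no stabilizer of any order.

Let now $\omega>0$ and $R_j=\omega^j(j+1)^{-a}$. For every system satisfying (H), a smooth static stabilizer exists if $a<1$, and no stabilizer exists if $a>1$. At $a=1$ the systems separate. For the regular sequences
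\[
R_j=\frac{\omega^j}{(j+1)\log^\gamma(j+2)},
\]
Theorem~\ref{th:three} gives the following.
\begin{center}
\begin{tabular}{l|c}
System & A static stabilizer exists if and only if\\\hline
$\ddot y+\omega^2y=u$ & $\gamma<0$\\
$\dot z=i\omega z+u$, with $z,u\in\C^2$ & $\gamma\le1/2$\\
$\ddot y+\omega^2y=u$, $\ \dot p=v$ & $\gamma\le1$
\end{tabular}
\end{center}
The first two systems have the same set of eigenvalues. The third consists of the first and an integrator with which it does not interact.

\section{Conclusion}\label{sec:conc}

We have determined, for every system satisfying (H) and every sequence of bounds on the derivatives of the control, whether a finite-dimensional controller with complete solutions can stabilize globally within those bounds. Static feedback does as well when $\omega=0$. When $\omega>0$, it succeeds as soon as $jR_j\omega^{-j}\to\infty$. For regular sequences, the harmonic oscillator shows that this sufficient condition cannot be weakened. Systems with a decoupled integrator show that the open-loop necessary condition cannot be strengthened.

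Two questions remain open. The first is the exact static criterion for the systems not covered by Theorem~\ref{th:three}, such as two oscillators of different frequencies driven by one input. The second is whether the stabilizers of Theorem~\ref{th:dyn} and of Theorem~\ref{th:three}(ii) and (iii), which we have only shown to be continuous, can be chosen smooth.

\begin{thebibliography}{99}\small
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, A general result on the stabilization of linear systems using bounded controls, \emph{IEEE Trans. Automat. Control} 39 (1994), 2411--2425.
\bibitem{Teel} A. R. Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, \emph{Systems Control Lett.} 18 (1992), 165--171.
\bibitem{Meg} A. Megretski, $L_2$ BIBO output feedback stabilization with saturated control, \emph{IFAC World Congress}, 1996.
\bibitem{FP} R. Freeman and L. Praly, Integrator backstepping for bounded controls and control rates, \emph{IEEE Trans. Automat. Control} 43 (1998), 258--262.
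\bibitem{SSS} A. Saberi, A. A. Stoorvogel and P. Sannuti, \emph{Internal and External Stabilization of Linear Systems with Constraints}, Birkh\"auser, 2012.
\bibitem{LCC1} J. Laporte, A. Chaillet and Y. Chitour, Global stabilization of multiple integrators by a bounded feedback with constraints on its successive derivatives, arXiv:1503.06364.
\bibitem{LCC2} J. Laporte, A. Chaillet and Y. Chitour, Global stabilization of classes of linear control systems with bounds on the feedback and its successive derivatives, arXiv:1507.00184.
\bibitem{LCC3} J. Laporte, A. Chaillet and Y. Chitour, Global stabilization of linear systems with bounds on the feedback and its successive derivatives, arXiv:1604.03003.
\bibitem{CP} J.-M. Coron and L. Praly, Adding an integrator for the stabilization problem, \emph{Systems Control Lett.} 17 (1991), 89--104.
\bibitem{Kor} V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, \emph{Mat. Sb.} 109 (1979), 582--606.
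\bibitem{CKS} A. E. Choque-Rivero, V. I. Korobov and V. A. Skoryk, Controllability function as time of motion.~I, arXiv:1509.05127.
\bibitem{Rud} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{Kol} A. N. Kolmogorov, On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval, \emph{Amer. Math. Soc. Transl.} no.~4 (1949).
\bibitem{Kur} J. Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, \emph{Amer. Math. Soc. Transl. (2)} 24 (1963), 19--77.
\bibitem{LV} O. Lehto and K. I. Virtanen, Boundary behaviour and normal meromorphic functions, \emph{Acta Math.} 97 (1957), 47--65.
\bibitem{Gar} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\end{thebibliography}
\end{document}
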